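# Parameter-free Strong Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly adaptive algorithms have near-optimal regret on every time interval, but they must be told the size of the domain. We determine the cost of not knowing it. A learner that can revisit past losses pays only logarithmic factors: we give an algorithm on $\mathbb R^d$ that is both parameter-free and strongly adaptive. With less access, the cost can be polynomial in the horizon $T$. Up to logarithms, the optimal factor is $T^{1/4}$ for deterministic learners that see one subgradient per round, $T^{1/6}$ for learners that may query the current loss freely, and $\min\{T^{1/6},(T/K)^{1/4}\}$ for learners that may query the last $K$ losses. Even with full information, a learner with optimal dynamic regret must pay $T^{1/4}$. Each exponent comes with an algorithm and a matching lower bound in high dimension.

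## 1 Online Learning on Every Interval

We study online convex optimization on $\mathbb R^d$. In each of $T\ge2$ rounds, a learner picks $w_t$ and is then charged by a convex $G$-Lipschitz loss $\ell_t$. The learner knows $G$ and $T$. Its regret on an interval $I=[a,b]$ against a comparator $u$ is
$$R_I(u)=\sum_{t\in I}\ell_t(w_t)-\ell_t(u).$$

Two lines of work refine the classical guarantee of gradient descent (Zinkevich, 2003). *Parameter-free* algorithms need no domain bound and achieve $R_{[1,T]}(u)=\widetilde O(G(\epsilon+\|u\|)\sqrt T)$ for all $u$ (McMahan and Orabona, 2014; Cutkosky and Orabona, 2018). *Strongly adaptive* algorithms achieve $R_I(u)=O(GD\sqrt{|I|\log T})$ on every interval, provided the domain has a known radius $D$ (Daniely et al., 2015; Jun et al., 2017).

Recent interval guarantees keep the bounded domain (Zhao et al., 2025; Aggarwal, 2026), and Xie et al. (2026) leave the extension of theirs to unknown domains open. Online regression is an exception (Jacobsen and Cutkosky, 2024), but there the learner sees the features first and outputs only a prediction.

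Jacobsen and Cutkosky (2022) identified the obstacle. Small regret against the origin on short intervals forces small iterates, so a bound $\widetilde O(G\|u\|\sqrt{|I|})$ cannot be expected. Indeed, suppose the losses are $G\|w-\theta\|$. A learner with regret at most $G\|\theta\|T/2$ must at some point play $\|w_t\|\ge\|\theta\|/2$. Changing that round's loss to $G\|w\|$ gives $R_{[t,t]}(0)\ge G\|\theta\|/2$.

An interval guarantee must therefore depend on the scale that the earlier losses called for. Writing $\ell_J=\sum_{t\in J}\ell_t$, we measure this scale by the *sufficient radius*
$$D_t=\inf\Big\{D>0:\ \min_{\|u\|\le D}\ell_J(u)\le\inf_{u\in\mathbb R^d}\ell_J(u)+GD\sqrt{|J|}\ \text{ for all intervals }J\subseteq[1,t]\Big\},$$
with $D_0=0$. It is finite whenever the losses are bounded below. It is at most $D$ if every $\ell_J$ has a minimizer of norm at most $D$.

A learner given a bound $D>D_T$ can run a standard algorithm on the ball of radius $D$. It then has regret $O(GD\sqrt{|I|\log T})$ against all of $\mathbb R^d$. We ask how much is lost when $D$ is unknown. Say that a learner has *overhead* $\omega$ if
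$$\mathbb E\,R_I(u)\le\omega\,GD\sqrt{|I|}\tag{1}$$
for every $D\in[1,T]$, every loss sequence with $D_T\le D$, every interval $I$ and every $\|u\|\le D$. The expectation is over the learner's randomness. Our results determine the best dimension-independent overhead up to logarithmic factors.

| Access to the losses | Optimal overhead |
|---|---|
| All past losses | $1$ |
| Oracle calls to the last $K$ losses | $\min\{T^{1/6},(T/K)^{1/4}\}$ |
| Oracle calls to the current loss | $T^{1/6}$ |
| Value and subgradient at $w_t$ (deterministic learner) | $T^{1/4}$ |
| All past losses, with optimal dynamic regret also required | $T^{1/4}$ |

The first row holds in a stronger form. One algorithm guarantees, for all losses, all $I=[a,b]$ and all $u$,
$$R_I(u)\le O\left(G\big(\epsilon+\|u\|+D_{a-1}\big)\sqrt{|I|\,\log\Big(2T\Big(1+\frac{\|u\|+D_{a-1}}{\epsilon}\Big)\Big)}\right).\tag{2}$$
For $a=1$ this is a parameter-free bound. On later intervals it adds only the scale of the preceding losses.

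The other rows have no counterpart on a known bounded domain, where one subgradient per round suffices for interval and dynamic regret together. In particular, the usual reduction from convex to linear losses costs a polynomial factor here.

**Notations.** We write $g_t\in\partial\ell_t(w_t)$, $g_J=\sum_{t\in J}g_t$, $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$. The dynamic regret $R_I(\vec u)$ uses a comparator $u_t$ in round $t$. The path length of $\vec u$ on $[a,b]$ is $P=\sum_{a<t\le b}\|u_t-u_{t-1}\|$. The letter $C$ denotes universal constants, and $\widetilde O$ hides logarithmic factors. When describing and analyzing algorithms we divide the losses by $G$, so that $G=1$. This does not change $D_t$.

## 2 Learning with a Certified Radius

All of our algorithms keep their iterates in a ball and double its radius only when they can prove that $D_t$ is large. They differ in how they search for such a proof. We begin with a tool for combining experts.

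**Lemma 1 (Selector Lemma).** *Let $N\ge1$ and $\delta\in(0,1]$. There is an algorithm choosing distributions $\pi_t$ over experts $0,\dots,N$ such that, for any losses $c_t\in[-1,1]^{N+1}$, the excess losses $z_t^i=\langle\pi_t,c_t\rangle-c_t^i$ satisfy*
$$\sum_{t\in J}z_t^i\le C\sqrt{|J|\log(NT/\delta)}\quad\text{for all $i$ and all intervals $J$},\qquad \sum_{t\le b}z_t^0\le\delta\quad\text{for all }b\le T.$$

The proof, in Appendix A, is a variant of Prod with several learning rates (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). Guarantees of this kind appear in Kapralov and Panigrahy (2011) and Daniely and Mansour (2019). We use the lemma in two ways.

The *direction learner* takes $\delta=1$. Expert $0$ is the origin, and the other experts run projected gradient descent on the unit ball with step sizes $2^{-j}$, $0\le j\le\lceil\log_2T\rceil$. It outputs their weighted average $x_t$. As in Zhang et al. (2020), for every interval $J$ and every sequence $\theta_t$ in the unit ball with path length $P$,
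$$\sum_{t\in J}\langle g_t,x_t-\theta_t\rangle\le C\sqrt{|J|(\log T+P)}.\tag{3}$$

*Switch $k$* takes $\delta=4^{-k}$ and has two experts. Expert $0$ has loss $0$, and expert $1$ has loss $\langle g_t,x_t\rangle$. We write $\pi_t^k$ for its weight on expert $1$.

Next we define the certificates. Given a radius $r$, let
$$H_J=\sum_{t\in J}\big(\ell_t(w_t)-\langle g_t,w_t\rangle\big)-r\|g_J\|-r\sqrt{|J|}.$$
A *witness* is an interval $J$ of completed rounds together with a point $v$ such that $\ell_J(v)<H_J$. By convexity, every $\|u\|\le r$ then satisfies
$$\ell_J(u)\ge H_J+r\sqrt{|J|}>\ell_J(v)+r\sqrt{|J|}.$$
So a witness found in round $t$ proves that $D_t\ge r$. A *test* is a rule for choosing which pairs $(J,v)$ to check.

> **Algorithm 1: Certified Radius**
>
> **Input:** $\epsilon>0$, $\kappa\ge1$, a test. Let $\rho_j=2^j\epsilon$.
>
> **Initialize:** Set $k=0$. Start the direction learner and switch $0$.
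>
> **For** $t=1,\dots,T$:
> 1. Play $w_t=\big(\sum_{j\le k}\rho_j\pi_t^j\big)x_t$ and receive $g_t$.
> 2. Update the direction learner and switches $0,\dots,k$.
> 3. Run the test with $r=\rho_k/\kappa$. If it finds a witness, increase $k$ by one and start switch $k$.

We call the rounds played with a given value of $k$ *epoch $k$*, and we set $\lambda_k=k+\log(2T)$.

**Lemma 2 (Radius Lemma).** *Let $J$ be an interval of $n$ rounds whose first round $a$ lies in epoch $k$. Then $\|w_a\|\le2\rho_k$ and $\rho_k\le\epsilon\vee2\kappa D_{a-1}$. Moreover, for any sequence with $\|\theta_t\|\le M\le\rho_k$ and path length $P$,*
$$\sum_{t\in J}\langle g_t,w_t-\theta_t\rangle\le C\big(\rho_k\sqrt{n\lambda_k}+\sqrt{MPn}\big).$$

The proof is in Appendix A. The bound does not depend on how far the radius grows during $J$, because a switch started inside $J$ loses almost nothing beyond what it has gained.

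The split into direction and magnitude is due to Cutkosky and Orabona (2018), and its dynamic form appears in Jacobsen and Cutkosky (2022). Adding the outputs of learners that are safe at the origin follows Cutkosky (2019a). Data-dependent radii are used by Cutkosky (2019b) and, in stochastic optimization, by Ivgi et al. (2023). Our task is to design tests for which the absence of a witness implies low regret against comparators *outside* the current ball.

## 3 Strong Adaptivity with Replay

Suppose the learner can query the last $K$ losses. The most direct test then minimizes their partial sums.

**Replay test.** Consider each interval $J$ in the current epoch $k$ that ends at the current round and has $|J|\le K$. Compute a point $v_J$ with
$$\ell_J(v_J)\le\min_{\|u\|\le T\rho_k}\ell_J(u)+\rho_k|J|/T,$$
and check whether $(J,v_J)$ is a witness. Projected subgradient descent finds such a point in $T^4$ steps.

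From now on, $I=[a,b]$ has $n$ rounds, $M$ bounds the comparator norms, and
$$\Lambda=\log\big(2T(1+(M+\kappa D_{a-1})/\epsilon)\big).$$

**Theorem 1.** *With the replay test, Algorithm 1 guarantees for every $I$, every comparator sequence with $\|u_t\|\le M$ and path length $P$, and every integer $1\le h\le K$,*
$$R_I(\vec u)\le CG\left[(\epsilon+\kappa D_{a-1}+M)\sqrt{n\Lambda}+\sqrt{MPn}+hP+\frac{Mn}{\kappa\sqrt h}\right].$$

The proof is in Appendix B. While no witness is found, each piece of $h$ rounds has a point of norm at most $\rho_k/\kappa$ whose linearized loss is nearly as small as the loss of any fixed comparator. Lemma 2 lets us track those points.

Taking $K=h=T$, $\kappa=1$ and $P=0$ gives (2). Taking $h=K$, $\kappa=(T/K)^{1/4}$ and $\epsilon=1$ gives overhead $O((T/K)^{1/4}\sqrt{\log T})$.

## 4 Limited Access to the Losses

We consider two kinds of learners. Both have unlimited memory and computation.

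A *one-subgradient learner* observes only $\ell_t(w_t)$ and $g_t$.

A *$K$-replay learner* may make $Q$ adaptive oracle calls after playing $w_t$, each to a loss $\ell_s$ with $t-K<s\le t$. A call either returns the value and a subgradient at a chosen point, or returns $\arg\min(\ell_s+\psi)$ for a chosen strictly convex, superlinear $\psi$. We call the second kind a proximal call. The case $K=1$ includes implicit mirror descent.

### 4.1 Lower Bounds

Our lower bounds use (1) only in two special cases. Let $\omega_1\ge1$ be a constant for which (1) holds on single rounds with $u=0$. Let $\omega_T\ge1$ be one for which it holds on $[1,T]$. The oracles below return the subgradient of least norm, and in all our instances every interval has an *exact* minimizer within the stated radius.

**Theorem 2.** *Let $d\ge CT^4\log(2QT)$. For every randomized $K$-replay learner and every integer $m\in[K,T]$,*
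$$\omega_T\ge\frac{\sqrt m}{17}\qquad\text{or}\qquad\omega_1\omega_T\ge\frac1{144}\sqrt{\frac Tm}.$$

Choosing $m=K\vee\lceil T^{1/3}\rceil$ shows that the overhead is $\Omega(\min\{T^{1/6},(T/K)^{1/4}\})$.

The proof, in Appendix C.1, builds two loss sequences that the learner cannot tell apart. In both, a distant point earns a reward during each phase of $m$ rounds, provided it has a component along that phase's *key* direction. In the first sequence, one distant point holds all the keys, so the learner must move far from the origin. In the second, holding a key is penalized two phases before the key is revealed. No fixed distant point is then useful, so the learner must stay near the origin. Detecting the penalty requires querying an old loss in a newly revealed direction. We hide directions by the standard methods of Nemirovski and Yudin (1983) and Woodworth and Srebro (2016).

**Theorem 3.** *Let $d\ge9T$. Every deterministic one-subgradient learner has*
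$$\omega_1\omega_T\ge\frac{\sqrt T}{252\lceil\log_2T\rceil}.$$
*In particular, its overhead is $\Omega(T^{1/4}/\sqrt{\log T})$.*

The proof is in Appendix C.2. It attaches a key to every dyadic block of rounds. Each loss requires only a key that $w_t$ already holds, so the requirement is invisible to the learner.

### 4.2 Algorithms without Replay

The following two tests match these exponents.

**Gradient test.** Check the pair $(\{t\},w_t)$. It is a witness exactly when $-\langle g_t,w_t\rangle>r(\|g_t\|+1)$, so no function value is needed.

**Probe test.** Divide epoch $k$ into consecutive blocks of $m$ rounds. For each $U=2^j\rho_k$ with $1\le j\le\lceil\log_2T\rceil$, start a copy of the direction learner that takes one step per block. During a block $J$, let $v_J$ be $U$ times the output of that copy, and query each loss at $v_J$. At the end of the block, check $(J,v_J)$ and send the average of the $m$ subgradients to the copy.

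The probe test makes $O(\log T)$ calls per round, all to the current loss. Its probes are never played, so they may be large. With either test, a round of epoch $k$ takes $\widetilde O(d+k)$ time.

**Theorem 4.** *For every $I$ and $u$, with $M=\|u\|$, Algorithm 1 with the gradient test guarantees*
$$R_I(u)\le CG\left[\Lambda(\epsilon+\kappa D_{a-1}+\|u\|)\sqrt n+\frac{\|u\|n}{\kappa}\right].$$
*With the probe test it guarantees*
$$R_I(u)\le CG\left[\Lambda(\epsilon+\kappa D_{a-1}+\sqrt m\,\|u\|)\sqrt n+\frac{\|u\|n}{\kappa\sqrt m}\right].$$

The proof is in Appendix C.3. Set $\epsilon=1$. The gradient test with $\kappa=T^{1/4}$ has overhead $O(T^{1/4}\log T)$. The probe test with $m=\lceil T^{1/3}\rceil$ and $\kappa=T^{1/6}$ has overhead $O(T^{1/6}\log T)$. Together with Theorems 1–3, this proves the first four rows of the table.

Jacobsen and Cutkosky (2022) asked what implicit updates can gain on unbounded domains. For interval regret, extra queries to the current loss reduce the deterministic exponent from $1/4$ to $1/6$, and implicit steps cannot reduce it further.

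## 5 Dynamic Regret

On a known bounded domain, optimal dynamic regret and strong adaptivity are achievable together (Zhang et al., 2020; Cutkosky, 2020), although the second does not imply the first (Wang et al., 2026). On $\mathbb R^d$ the two conflict.

Say that a learner has *dynamic factor* $\gamma\ge1$ if
$$\mathbb E\,R_{[1,T]}(\vec u)\le\gamma G\sqrt{M(M+P)T}$$
whenever $M\in[1,T]$ and $\max_t\|u_t\|\le M$. The algorithm of Jacobsen and Cutkosky (2022) has $\gamma=O(\log T)$.

**Theorem 5.** *Let $d\ge2T+3$. Every randomized learner, even one with complete knowledge of all past losses, has*
$$\gamma^2\omega_1\ge T^{1/4}/1400.$$
*Conversely, in any dimension, Algorithm 1 with the replay test, $K=T$ and $\kappa=T^{1/4}$ guarantees on every interval*
$$R_I(\vec u)\le CG\left[(\epsilon+T^{1/4}D_{a-1}+M)\sqrt{n\Lambda}+\sqrt{MPn}\right].$$

The proof is in Appendix D. It reuses the second sequence from Theorem 2. A moving comparator can pick up each key after its penalty has ended, which forces the learner to a scale that no fixed comparator needs. With $\epsilon=1$, the upper bound has $\gamma=O(\sqrt{\log T})$ and overhead $O(T^{1/4}\sqrt{\log T})$. This proves the last row of the table.

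## 6 Trade-offs Between Short and Long Intervals

Since $D_0=0$, the term $\kappa D_{a-1}$ vanishes on $[1,T]$. The parameter $\kappa$ therefore trades static regret against regret on short intervals, and it does so optimally.

**Corollary 1.** *Let $1\le\beta\le\sqrt T$. In high dimension, and up to logarithmic factors, the smallest $\omega_1$ compatible with $\omega_T=\widetilde O(\beta)$ is*
$$1+\frac{\sqrt T}{\beta\,(\beta\vee\sqrt K)}$$
*for $K$-replay learners, and $1+\sqrt T/\beta$ for deterministic one-subgradient learners.*

**Proof.** For the upper bounds, let $\epsilon=1$ and let $\kappa$ be the stated quantity. In the first case, use Theorem 1 with $h=K$ if $K\ge\beta^2$, and the probe test with $m=\lceil\beta^2\rceil$ otherwise. In the second case, use the gradient test. The lower bounds follow from Theorem 2 with $m=K\vee(\lfloor289\,\omega_T^2\rfloor+1)$ and from Theorem 3. If this $m$ exceeds $T$, the claim reduces to $\omega_1\ge1$. ∎

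In particular, take any learner that has optimal parameter-free static regret and queries only the current loss. On some sequence with $D_T\le1$, its regret in a single round is at least $G\sqrt T/\mathrm{polylog}(T)$. This is nearly its bound for the entire horizon.

## 7 Conclusion

Strong adaptivity is possible without a domain bound, and its cost depends on how much of the past the learner can inspect. We determined this cost up to logarithmic factors for one subgradient, for every replay window, and in combination with optimal dynamic regret.

Several questions remain. Our lower bounds need dimension polynomial in $T$, and the cost may be smaller in low dimension. For randomized one-subgradient learners facing a fixed loss sequence, we only place the exponent between $1/6$ and $1/4$. The replay test is polynomial but far from practical. Finally, we have not treated learners that store $K$ losses of their own choosing, or bounds that adapt to gradient norms.

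## Appendix A. Proofs for Section 2 (Learning with a Certified Radius)

### A.1 Proof of Lemma 1 and Equation (3)

Let $\mathcal S=\{2^{-j}:2\le j\le\lceil\log_2(4\sqrt T)\rceil\}$. Keep an account $W^{i,\eta}$, initially zero, for each expert $i$ and each $\eta\in\mathcal S$. At the start of each round, deposit $\sigma=\delta/((N+1)|\mathcal S|T)$ into every account. Give expert $i$ weight proportional to
$$\mathbf 1\{i=0\}+\sum_{\eta\in\mathcal S}\eta W^{i,\eta}.$$
After the round, multiply $W^{i,\eta}$ by $1+\eta z_t^i$. Since $|\eta z_t^i|\le1/2$, the accounts stay positive.

The $\pi_t$-average of the $z_t^i$ is zero, so the multiplications change the total wealth by exactly $-z_t^0$. After round $b$, therefore,
$$\sum_{t\le b}z_t^0+\sum_{i,\eta}W^{i,\eta}=\delta b/T\le\delta.$$
This proves the second claim. Since $z_t^0\ge-2$, it also shows that every account is at most $3T$.

Let $|J|=n$ and $\lambda=\log(3T/\sigma)\ge1$. At the end of $J$, account $(i,\eta)$ holds at least $\sigma\prod_{t\in J}(1+\eta z_t^i)$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
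$$\sum_{t\in J}z_t^i\le\frac\lambda\eta+4\eta n.$$
If $n\ge4\lambda$, some $\eta\in\mathcal S$ lies in $[\eta^*/2,\eta^*]$ for $\eta^*=\sqrt{\lambda/(4n)}$, and the right side is then at most $6\sqrt{n\lambda}$. Otherwise the sum is at most $2n\le4\sqrt{n\lambda}$. This proves Lemma 1.

For (3), projected gradient descent with step size $\eta$ and iterates $y_t$ satisfies
$$\langle g_t,y_t-\theta_t\rangle\le\frac{\|y_t-\theta_t\|^2-\|y_{t+1}-\theta_t\|^2}{2\eta}+\frac\eta2.$$
On the unit ball, $\|y_t-\theta_t\|^2-\|y_t-\theta_{t-1}\|^2\le4\|\theta_t-\theta_{t-1}\|$. Its regret on $J$ is thus at most $2(1+P)/\eta+\eta n/2$. The grid contains a step size within a factor of two of $\sqrt{(1+P)/(2n)}\in[1/T,1]$, and that expert has regret at most $C\sqrt{n(1+P)}$. Adding the bound of Lemma 1 gives (3). ∎

### A.2 Proof of Lemma 2

We have $\|w_a\|\le\sum_{j\le k}\rho_j\le2\rho_k$. If $k\ge1$, a witness for radius $\rho_{k-1}/\kappa$ was found before round $a$, so $\rho_k\le2\kappa D_{a-1}$.

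Let $c_t=\langle g_t,x_t\rangle$, and set $\pi_t^j=0$ before switch $j$ starts. By continuity we may assume $M>0$. Then
$$\langle g_t,w_t-\theta_t\rangle=M\Big\langle g_t,x_t-\frac{\theta_t}M\Big\rangle+M(\pi_t^k-1)c_t+(\rho_k-M)\pi_t^kc_t+\sum_{j<k}\rho_j\pi_t^jc_t+\sum_{j>k}\rho_j\pi_t^jc_t.$$
Sum this over $J$. By (3), the first term contributes at most $C(M\sqrt{n\log T}+\sqrt{MPn})$. The next three terms are nonnegative multiples of excess losses of switches $0,\dots,k$, with total coefficient at most $2\rho_k$. By Lemma 1 they contribute at most $C\rho_k\sqrt{n\lambda_k}$. Every switch $j>k$ starts after round $a$, so the second claim of Lemma 1 bounds the last term by $\sum_{j>k}\rho_j4^{-j}\le\epsilon\le\rho_k$. ∎

### A.3 Two Consequences

Fix $I=[a,b]$ with $n$ rounds, and comparators with norms at most $M$ and path length $P$. Let $\mathcal K=\{k:\rho_k<M\}$. For $k\in\mathcal K$, let $J_k$ be the set of rounds of $I$ in epoch $k$ in which no witness is found. This is an interval, and we write $n_k=|J_k|$. Since $\rho_k=2^k\epsilon$,
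$$\sum_{k\in\mathcal K}\rho_k\le2M,\qquad|\mathcal K|\le C\Lambda,\qquad\lambda_k\le C\Lambda\ \text{ for }k\in\mathcal K.\tag{4}$$

**Lemma 3.** *For any test,*
$$R_I(\vec u)\le\sum_{k\in\mathcal K}R_{J_k}(\vec u)+C\big[(\epsilon+\kappa D_{a-1}+M)\sqrt{n\Lambda}+\sqrt{MPn}\big].$$

**Proof.** The rounds of $I$ in epochs outside $\mathcal K$ form a suffix of $I$. If nonempty, the suffix begins either at $a$ or at the start of the first epoch with $\rho_k\ge M$. In both cases its first epoch satisfies $M\le\rho_k\le\epsilon\vee2\kappa D_{a-1}\vee2M$. Lemma 2 and convexity bound its regret by the second term.

The only other rounds outside the $J_k$ are those that end an epoch $k\in\mathcal K$. There are at most $\min\{n,|\mathcal K|\}\le C\sqrt{n\Lambda}$ of them, and each has regret at most $2\rho_k+M\le3M$. ∎

**Lemma 4.** *Let $J$ be an interval inside epoch $k$, split into $\lceil|J|/h\rceil$ consecutive pieces $J'$. With $r=\rho_k/\kappa$,*
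$$\sum_{t\in J}\ell_t(w_t)\le\sum_{J'}H_{J'}+C\rho_k\Big(\sqrt{|J|\lambda_k}+\frac{|J|}{\kappa\sqrt h}\Big).$$

**Proof.** On each piece let $\theta_t=-rg_{J'}/\|g_{J'}\|$, or $\theta_t=0$ if $g_{J'}=0$. By the definition of $H_{J'}$,
$$\sum_{t\in J}\ell_t(w_t)-\sum_{J'}H_{J'}=\sum_{t\in J}\langle g_t,w_t-\theta_t\rangle+r\sum_{J'}\sqrt{|J'|}.$$
The sequence $\theta_t$ has norms at most $r$ and path length at most $2r|J|/h$, so Lemma 2 bounds the first sum as required. By Cauchy–Schwarz, the last term is at most $r(\sqrt{|J|}+|J|/\sqrt h)$. ∎

## Appendix B. Proofs for Section 3 (Strong Adaptivity with Replay)

**Proof of Theorem 1.** Fix $k\in\mathcal K$ and write $\rho=\rho_k<M$. Every interval $J\subseteq J_k$ with $|J|\le K$ was checked without finding a witness. We claim that
$$H_J\le\ell_J(u)+7M|J|/T\qquad\text{for all }\|u\|\le M.\tag{5}$$

If $\|u\|\le T\rho$, then $H_J\le\ell_J(v_J)\le\ell_J(u)+\rho|J|/T$, which suffices.

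Otherwise let $s=\|u\|/(T\rho)>1$. Convexity, the Lipschitz property, $\|w_t\|\le2\rho$ and $r\le\rho$ give
$$\ell_J(0)-6\rho|J|\le H_J\le\ell_J(0).$$
The first case applied to $u/s$ now gives $\ell_J(0)-\ell_J(u/s)\le7\rho|J|$. By convexity,
$$\ell_J(u)\ge\ell_J(0)-s\big(\ell_J(0)-\ell_J(u/s)\big)\ge H_J-7\|u\||J|/T.$$
This proves (5).

Split $J_k$ into $\lceil n_k/h\rceil$ pieces of length at most $h$. On each piece, replace the comparators by the first of them. This increases their total loss by at most $hP_k$, where $P_k$ is the path length on $J_k$. Lemma 4 and (5) then give
$$R_{J_k}(\vec u)\le hP_k+\frac{7Mn_k}T+C\rho_k\Big(\sqrt{n\lambda_k}+\frac n{\kappa\sqrt h}\Big).$$
Sum over $k\in\mathcal K$ using (4), and apply Lemma 3. ∎

## Appendix C. Proofs for Section 4 (Limited Access to the Losses)

In the lower bounds we choose $G$ freely, which is equivalent to rescaling the losses. All of them use the following fact.

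**Lemma 5.** *Let $D\in[1,T]$. Suppose that for every interval $J\subseteq[1,t-1]$, the function $\ell_J$ has a minimizer of norm at most $D$. Then $\mathbb E\|w_t\|\le\omega_1D$.*

**Proof.** Continue the sequence with the loss $G\|\cdot\|$ in rounds $t,\dots,T$. This does not affect $w_t$. Adding a nonnegative multiple of the norm preserves the existence of a minimizer in the ball of radius $D$, so $D_T\le D$. Hence $G\,\mathbb E\|w_t\|=\mathbb E R_{[t,t]}(0)\le\omega_1GD$. ∎

### C.1 Proof of Theorem 2

**Construction.** For an integer $m\in[1,T]$, set
$$\alpha=\frac1{3\sqrt m},\qquad\delta=\frac1{3\sqrt T},\qquad\mu=\frac{\alpha}{4\omega_1},\qquad N=\lceil T/m\rceil.$$
Round $t$ belongs to phase $k(t)=\lceil t/m\rceil$. Place the following vectors on disjoint sets of coordinates:

- a fixed coordinate vector $e$;
- coordinate vectors $q_1,\dots,q_T$ with uniformly random signs;
- keys $p_1,\dots,p_{N+2}$, each uniform on $\{\pm s^{-1/2}\}^s$, where $s$ is chosen below.

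All random choices are independent, and the vectors are orthonormal. Define
$$\begin{aligned}
\phi_t(u)&=\min\{\mu\langle e,u\rangle+\langle q_t,u\rangle,\ \langle p_{k(t)},u\rangle,\ \alpha\},\\
\ell_t^{\rm far}(u)&=\max\{-\phi_t(u),\ 3\|u\|-4T\},\\
\ell_t^{\rm near}(u)&=\max\{-\phi_t(u)+(\langle p_{k(t)+2},u\rangle-\delta)_+,\ 3\|u\|-4T\}.
\end{aligned}$$In both losses, the first entry of the maximum is convex, $2.5$-Lipschitz, at least $-\alpha$, and zero at the origin. So both losses are convex with $G=3$, and both equal $3\|u\|-4T$ when $\|u\|>8T$.

The point $w_t$ is independent of the sign of $q_t$. By Jensen's inequality over that sign, on either sequence
$$\mathbb E\,\ell_t(w_t)\ge-\mathbb E\min\{\alpha,\mu\|w_t\|\}.\tag{6}$$

**Lemma 6.** *For every interval $I$, the function $\ell_I^{\rm near}$ has a minimizer in the unit ball.*

**Proof.** Fix $u$. Among the phases meeting $I$, call the first three *early* and the others *late*. Let $x_k=\min\{\alpha,\langle p_k,u\rangle_+\}$ for early $k$, and $x_k=\delta$ for late $k$. Set
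$$u'=\sum_{k\text{ meeting }I}x_kp_k+\sum_{t\in I}x_{k(t)}q_t.$$
Then $\|u'\|^2\le3(m+1)\alpha^2+2T\delta^2<1$, so the second entry of the maximum is inactive at $u'$. It suffices to show that the sum over $I$ of the first entries is no larger at $u'$ than at $u$.

For $t\in I$ we have $\phi_t(u')=x_{k(t)}$. In an early phase this is at least $\phi_t(u)$. In a late phase $k$, the sum of $\phi_t(u)-\phi_t(u')$ is at most $m(\langle p_k,u\rangle-\delta)_+$. But phase $k-2$ then lies entirely inside $I$. During that phase $u$ pays exactly this amount in penalties, and $u'$ pays nothing. For every other key, $u'$ pays no more than $u$. ∎

Lemmas 5 and 6 give
$$\mathbb E\|w_t^{\rm near}\|\le\omega_1\quad\text{for all }t,\tag{7}$$
where the superscript indicates the sequence on which the learner runs.

**The sequences are indistinguishable.** Let $m\ge K$ and $s=\lceil1152\,T^3\log(8QT)\rceil$. The construction then fits in the stated dimension.

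Run the learner on the far sequence. Call a point *inspected* if it is the argument of a value or subgradient call, or the output of a proximal call. The points inspected during phase $k$ are independent of $p_{k+1}$ and $p_{k+2}$, because those keys have not yet appeared in any far loss. For such a point $y$ and $j\in\{k+1,k+2\}$, Hoeffding's inequality gives
$$\Pr\big(\|y\|\le8T\text{ and }\langle p_j,y\rangle\ge\delta\big)\le\exp\Big(-\frac{s\delta^2}{128T^2}\Big)\le\frac1{8QT}.$$
With probability at least $3/4$, none of these at most $2QT$ events occurs.

Suppose none occurs. Since $K\le m$, a loss queried during phase $k$ belongs to phase $k-1$ or $k$, so its penalty involves $p_{k+1}$ or $p_{k+2}$. Its near and far versions therefore agree in a neighborhood of the inspected point. Value and subgradient calls then receive the same answers on both sequences. Proximal calls do too, since $\ell^{\rm near}\ge\ell^{\rm far}$ everywhere, with equality at the unique far minimizer. By induction over the calls, runs with the same internal randomness satisfy $w_t^{\rm near}=w_t^{\rm far}$ for all $t$.

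Combining this with (6) and (7),
$$\mathbb E\,\ell_t^{\rm far}(w_t^{\rm far})\ge-\alpha/4-\mu\omega_1=-\alpha/2.\tag{8}$$

**Regret on the far sequence.** We may assume $\omega_1\le\sqrt T/144$, since otherwise the theorem holds. Let
$$u^*=4\omega_1e+\alpha\sum_{k\le N}p_k,\qquad D=4\omega_1+\alpha\sqrt N\in[1,T].$$
Then $\|u^*\|\le D$, and every far loss attains its minimum value $-\alpha$ at $u^*$. Hence $D_T\le D$. By (8) and (1),
$$\frac{\alpha T}2\le3\omega_T\big(4\omega_1+\alpha\sqrt N\big)\sqrt T.$$
One of the two terms on the right is at least $\alpha T/4$. If it is the first, then $\omega_1\omega_T\ge\alpha\sqrt T/48=\sqrt{T/m}/144$. If it is the second, then $\omega_T\ge\sqrt{T/N}/12\ge\sqrt m/17$, because $N\le2T/m$. ∎

### C.2 Proof of Theorem 3

Let $L=\lceil\log_2T\rceil$, and suppose that $\omega_1\omega_T<\sqrt T/(252L)$. Set
$$G=12\sqrt L,\qquad D=7\sqrt L,\qquad\mu=1/(\omega_1D).$$
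Both $D$ and $3\omega_1D$ then lie in $[1,T]$.

A *block* is a dyadic subinterval of $[1,2^L]$, and the *root* is the whole interval. For a block $B$, let $B^+$ be its parent and let $B^{\rightarrow}$ be the next block of the same length, when these exist.

**The interaction.** Fix a unit vector $e$. After seeing $w_t$, choose a vector $\nu_B$ of norm $\sqrt2$ for each block $B$ starting at $t$. Take it orthogonal to $e$, to $w_1,\dots,w_t$, and to all previously chosen vectors.

Start from the block $\{t\}$, and move from the current block $B$ to its parent as long as $\langle\nu_{B^+},w_t\rangle\le1$. Call the resulting block $B_t$. Thus $\langle\nu_{B_t},w_t\rangle\le1$, and either $B_t$ is the root or $\langle\nu_{B_t^+},w_t\rangle>1$. Define
$$s_t(u)=\langle\mu e+\nu_{B_t},u\rangle,$$
and give the learner the value and gradient of $-s_t$ at $w_t$.

Stop at the first round $\tau$ with $\|w_\tau\|>\omega_1D$, and set $\tau=T+1$ if there is none. For $t<\tau$ we have $s_t(w_t)\le2$.

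**A consistent sequence with small radius.** Choose the remaining $\nu_B$, and a further vector $y_B$ for every block. Take all of these to have norm $\sqrt2$ and to be orthogonal to each other, to $e$, to the earlier $\nu_B$, and to every played point. There are fewer than $4T$ blocks, so $d\ge9T$ suffices.

The vectors $p_B=(\nu_B+y_B)/2$ and $q_B=(\nu_B-y_B)/2$ are orthonormal. They satisfy $\nu_B=p_B+q_B$ and $\langle p_B,w_t\rangle=\langle\nu_B,w_t\rangle/2$. For $t<\tau$, let
$$\phi_t(u)=\min\{s_t(u),\ 3,\ 6\langle p_{B_t^+},u\rangle\},\qquad \ell_t(u)=-\phi_t(u)+6\sum_{B\ni t}\langle p_{B^\rightarrow},u\rangle_+,$$
omitting terms that refer to nonexistent blocks. These losses are convex, with Lipschitz constant at most $6+6\sqrt L\le G$.

At $w_t$, the first entry of $\phi_t$ is strictly the smallest, and every $\langle p_{B^\rightarrow},w_t\rangle$ in the sum is zero. Those $p_{B^\rightarrow}$ are also orthogonal to $\mu e+\nu_{B_t}$. So the value and least-norm subgradient of $\ell_t$ at $w_t$ are the ones we reported.

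We next show that every interval $I\subseteq[1,\tau-1]$ has a minimizer of norm at most $D$. Among the blocks of each length that meet $I$, call the first two *early* and the others *late*. Let $\mathcal F$ consist of the root and all children of early blocks. Given $u$, set
$$u'=\sum_{B\text{ early}}\min\{\tfrac12,\langle p_B,u\rangle_+\}\,p_B+3\sum_{B\in\mathcal F}q_B.$$
Then $\|u'\|^2\le(2L+1)/4+9(4L-1)\le D^2$.

Let $t\in I$. If $B_t\in\mathcal F$, then $s_t(u')\ge3$, and hence $\phi_t(u')\ge\phi_t(u)$. Otherwise $B_t^+$ is late, so $\phi_t(u')=0$ and $\phi_t(u)\le6\langle p_{B_t^+},u\rangle_+$. Therefore
$$\sum_{t\in I}\phi_t(u)-\phi_t(u')\le6\sum_{B\text{ late}}|B|\,\langle p_B,u\rangle_+.$$
The predecessor of a late block $B$ lies entirely inside $I$. During it, $u$ pays $6|B|\langle p_B,u\rangle_+$ in penalties on $p_B$, and $u'$ pays nothing on $p_B$. For every other block, $u'$ pays no more than $u$. Hence $\ell_I(u')\le\ell_I(u)$, as required.

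If $\tau\le T$, Lemma 5 now gives $\|w_\tau\|\le\omega_1D$, contrary to the definition of $\tau$. So $\tau=T+1$.

**A consistent sequence with large regret.** The losses $-\min\{s_t(u),3\}$ also produce the reported feedback. All of them are minimized at $u^*=3\omega_1D\,e$, so $D_T\le3\omega_1D$. The learner has regret at least $1$ against $u^*$ in every round. By (1),
$$T\le\omega_TG\cdot3\omega_1D\sqrt T=252L\,\omega_1\omega_T\sqrt T,$$
which contradicts our supposition. ∎

### C.3 Proof of Theorem 4

Fix $k\in\mathcal K$, and write $J=J_k$ and $\rho=\rho_k<\|u\|$. Set $m=1$ for the gradient test. We show that both tests satisfy
$$R_J(u)\le C\|u\|\Big(\sqrt{mn_k\lambda_k}+\frac{n_k}{\kappa\sqrt m}\Big).\tag{9}$$
By (4) and Cauchy–Schwarz, $\sum_{k\in\mathcal K}\sqrt{n_k\lambda_k}\le C\Lambda\sqrt n$. So (9) and Lemma 3 imply the theorem. We may assume that $J$ is nonempty.

**Gradient test.** Every round of $J$ has $-\langle g_t,w_t\rangle\le2\rho/\kappa$. With $s=\|u\|/\rho$, Lemma 2 gives
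$$R_J(u)\le s\sum_{t\in J}\langle g_t,w_t-u/s\rangle-(s-1)\sum_{t\in J}\langle g_t,w_t\rangle\le Cs\rho\sqrt{n_k\lambda_k}+\frac{2s\rho n_k}\kappa,$$
which is (9).

**Probe test.** Let $\overline U\ge T\rho$ be the largest probe scale. Suppose first that $\|u\|\le\overline U$, and choose a scale $U\in[\|u\|,2\|u\|]$. Consider the complete blocks $J'$ inside $J$, and the probes $v_{J'}$ at scale $U$. None of them was a witness. By convexity and (3), applied to the copy that runs on block averages,
$$\sum_{J'}H_{J'}\le\sum_{J'}\ell_{J'}(v_{J'})\le\sum_{J'}\ell_{J'}(u)+CUm\sqrt{(n_k/m)\log T}.$$
Lemma 4 with $h=m$ now bounds the regret on these blocks by the right side of (9). At most $\min\{n_k,2m\}\le\sqrt{2mn_k}$ rounds of $J$ remain, and each has regret at most $3\|u\|$. This proves (9) when $\|u\|\le\overline U$.

For larger $u$, let $s=\|u\|/\overline U$. Convexity gives
$$R_J(u)\le sR_J(u/s)-(s-1)R_J(0).$$
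The case just proved bounds the first term. Since $|R_J(0)|\le2\rho T\le2\overline U$, the second term is at most $2\|u\|$. This proves (9) for all $u$. ∎

## Appendix D. Proofs for Section 5 (Dynamic Regret)

**Proof of Theorem 5.** For the lower bound, we may assume $5\omega_1\le T$. Use the near sequence of Appendix C.1 with $m=\lceil\sqrt T\rceil$ and $s=1$. This needs at most $2T+3$ coordinates. Neither (6) nor (7) restricts the learner's access to past losses, so
$$\mathbb E\,\ell_t^{\rm near}(w_t)\ge-\mu\omega_1=-\alpha/4.$$

The comparators $u_t=4\omega_1e+\alpha p_{k(t)}$ pay no penalty and have loss $-\alpha$ in every round. Their norms are at most $M=5\omega_1$, and their path length is $P\le\sqrt2\,\alpha T/m$. Since $G=3$,
$$\frac{3\alpha T}4\le3\gamma\sqrt T\big(M+\sqrt{MP}\big).$$
So either $\gamma M\ge\alpha\sqrt T/8$ or $\gamma^2MP\ge\alpha^2T/64$. The first case gives $\gamma\omega_1\ge\sqrt{T/m}/120$. The second gives $\gamma^2\omega_1\ge\sqrt m/(960\sqrt2)$. Because $\gamma\ge1$ and $\sqrt T\le m\le2\sqrt T$, both imply $\gamma^2\omega_1\ge T^{1/4}/1400$.

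For the upper bound, we may assume $M>0$. Apply Theorem 1 with
$$h=\Big\lceil\sqrt{Mn/(M+P)}\Big\rceil\le T.$$
Since $P\le2Mn$, we have $hP\le P+\sqrt{MPn}\le3\sqrt{MPn}$. Since $n^{1/4}\le\kappa$, we also have
$$\frac{Mn}{\kappa\sqrt h}\le M^{3/4}(M+P)^{1/4}\sqrt n\le M\sqrt n+\sqrt{MPn}.$$
Substituting these two estimates into Theorem 1 gives the stated bound. ∎
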